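\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dhh}{d_{\mathrm{Hell}}}

\title{Gaussian Process Regression With Random Designs:\\ Two-Sided Error Bounds And Optimal Training Points\\ For Arbitrary Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the likelihood in a Bayesian inverse problem is replaced by a Gaussian process surrogate, the relevant error is weighted by the posterior. Helin, Stuart, Teckentrup and Zygalakis bounded this error by $CN^{-\tau/d+\varepsilon}$, for a kernel of Sobolev order $\tau$ on a bounded domain in $\R^d$ and $N$ random training points whose density is bounded below wherever the posterior is not negligible. We replace this estimate by matching upper and lower bounds, valid for every $N$ and every moment of the error. The posterior is an arbitrary probability measure, the domain may be unbounded, and the design measure need only satisfy a local non-degeneracy condition that all non-degenerate Gaussians fulfil. This gives a necessary and sufficient condition for a design to attain a given rate. In particular, sampling from a posterior with unbounded support never gives a rate $N^{-\alpha}$ with $\alpha>1/2$, however large $\tau$ is. We also construct, for every posterior, an explicit design measure with which the predictive mean attains every algebraic rate that any adaptive algorithm can attain, losing only a factor independent of the posterior.
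\end{abstract}

\section{Introduction}

Bayesian calibration of a mathematical model requires many evaluations of the likelihood, and each of them may involve the solution of a partial differential equation. A standard remedy is to run the model at a moderate number of training points and to use a Gaussian process (GP) in its place \cite{st18}. Since the model runs dominate the cost, one has to decide where to make them.

Helin, Stuart, Teckentrup and Zygalakis \cite{hstz} showed that the surrogate need only be accurate in a norm weighted by the posterior $\mu$. They then analysed training points drawn independently from a design measure $\nu$. Their theorem gives an almost optimal rate when the parameter space is bounded and the density of $\nu$ is bounded below outside a set of very small posterior density. This excludes a Gaussian design for a Gaussian posterior, and the constant deteriorates as the posterior concentrates. Being an upper bound, it also cannot show that one design is worse than another.

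In this paper we determine the error as a function of the pair $(\mu,\nu)$. For a kernel of Sobolev order $\tau$ in dimension $d$, the expected $L^2_\mu$-error of the predictive mean, maximized over the unit ball of the native space, is given by
\[
\sup_{x\in\R^d,\ 0<r\le1}\ r^{\tau-d/2}\,\mu(B(x,r))^{1/2}\,\bigl(1-\nu(B(x,2r))\bigr)^{N},
\]
up to constant factors in front and in the exponent. No assumption is made on $\mu$, and only a local non-degeneracy assumption on $\nu$. The main difficulty is that the predictive mean depends globally on the design, so that its error might accumulate in exactly the regions that the design happens to miss. We rule this out by adding points to such a region and using exchangeability.

The paper is arranged as follows. Section \ref{sec:inv} recalls why weighted norms are the right ones in Bayesian inversion. Section \ref{sec:gp} contains the error analysis and a comparison with earlier work. The main new results are Theorem \ref{thm:main}, on the error of a given design, and Theorem \ref{thm:opt}, on optimal designs. Section \ref{sec:ex} works out two examples. All proofs are in the appendix.

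\section{Bayesian Inverse Problems and Surrogate Posteriors}\label{sec:inv}

Let $U\subseteq\R^d$ be an open parameter space, $\mu_0$ a prior on $U$, and $\Phi:U\to\R$ the negative log-likelihood. The posterior $\mu^\Phi$ is defined by
\[
\frac{d\mu^\Phi}{d\mu_0}(u)=\frac{\exp(-\Phi(u))}{\int_U\exp(-\Phi)\,d\mu_0}.
\]
A surrogate $\Phi'$ for $\Phi$ leads to the approximate posterior $\mu^{\Phi'}$. We compare the two in the Hellinger distance, given by $2\,\dhh(\mu^\Phi,\mu^{\Phi'})^2=\int_U(1-\sqrt{d\mu^{\Phi'}/d\mu^\Phi})^2\,d\mu^\Phi$.

\begin{proposition}\label{prop:hell}
Suppose $\sup_U|\Phi-\Phi'|\le L$. Then there exist constants $c,C>0$, depending only on $L$, such that
\[
c\,\mathrm{Var}_{\mu^\Phi}(\Phi-\Phi')^{1/2}\le\dhh(\mu^\Phi,\mu^{\Phi'})\le C\,\|\Phi-\Phi'\|_{L^2_{\mu^\Phi}(U)}.
\]
\end{proposition}

The upper bound is essentially a case of \cite[Theorem 1]{hstz}. The elementary lower bound will allow us to transfer negative results on the surrogate to the posterior.

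\section{Gaussian Process Regression With Random Designs}\label{sec:gp}

Subsection \ref{ssec:setup} fixes the setting, and subsection \ref{ssec:main} gives the two-sided error bound. In subsection \ref{ssec:rates} we deduce which designs attain a given rate, and in subsection \ref{ssec:opt} we construct optimal ones. Subsection \ref{ssec:post} returns to the approximate posterior, and subsection \ref{ssec:prev} discusses earlier work.

\subsection{Set-up}\label{ssec:setup}

Let $\tau>d/2$, and let $H^\tau(U)$ be the space of restrictions to $U$ of functions in $H^\tau(\R^d)$, with the quotient norm. Throughout, $k$ is a covariance kernel whose reproducing kernel Hilbert space satisfies
\begin{equation}\label{eq:equiv}
H_k(U)=H^\tau(U),\qquad\text{with equivalent norms.}
\end{equation}
This is the assumption on $k$ in \cite[Theorem 3]{hstz}. It holds for Mat\'ern kernels of smoothness $\tau-d/2$ \cite{wendland}, but we use nothing about $k$ beyond \eqref{eq:equiv}.

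Given training points $D_N=(u^1,\dots,u^N)$ and $f\in H_k(U)$, conditioning $\mathrm{GP}(0,k)$ on the values $f(D_N)$ gives a predictive mean $m_N^f$ and a predictive covariance $k_N$. Repeated points are counted once. We use two standard facts \cite{wendland,st18}. The residual $f-m_N^f$ is the orthogonal projection of $f$ onto the functions in $H_k(U)$ that vanish on $D_N$, and $k_N(u,u)^{1/2}$ is the norm of evaluation at $u$ on this subspace.

Let $\mu$ and $\nu$ be Borel probability measures on $U$, extended by zero to $\R^d$. Their densities, if they exist, are denoted by $\pi$ and $\rho$. The training points are sampled i.i.d.\ from $\nu$. For an integer $\beta\ge0$ and $p\ge1$, we study
\[
e_p(N,\nu):=\sup_{\|f\|_{H_k(U)}\le1}\Bigl(\EE\,\|f-m_N^f\|_{H^\beta_\mu}^p\Bigr)^{1/p},
\qquad
\|g\|_{H^\beta_\mu}^2:=\sum_{|\mathbf a|\le\beta}\int_U|\partial^{\mathbf a}g|^2\,d\mu .
\]
Unless stated otherwise, we assume that
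\[
s:=\tau-\beta-d/2>0,
\]
so that this norm is defined on $H^\tau(U)$ for every $\mu$. The case $\beta=0$ is always included. Non-integer $\beta$ is used in \cite{hstz} to control $k_N$. We do not treat such norms, and bound $k_N$ directly instead.

For comparison, \cite[Theorem 3]{hstz} assumes that $U$ is a bounded Lipschitz domain, that $\rho\ge\rho_{\min}>0$ on a subdomain $V$ satisfying a cone condition, and that $\rho=0$ and $\pi\le C_1^2N^{-2\tau/d}$ outside $V$. Its first claim is that
\begin{equation}\label{eq:old}
e_1(N,\nu)\le C\,N^{-\frac{\tau-\beta}{d}+\varepsilon}\qquad\text{for every }\varepsilon>0 .
\end{equation}
Its second claim bounds the error, on the event that certain local fill distances are small, by a sum of these fill distances to the power $\tau-\beta$, weighted by local suprema of $\pi^{1/2}$.

\subsection{Two-sided Error Bounds in Weighted Spaces}\label{ssec:main}

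Let $\cB$ be the set of all open balls $B\subset\R^d$ of radius $r_B\le1$, and let $AB$ be the concentric ball of radius $Ar_B$. Define
\[
w(B):=r_B^{\,s}\,\mu(B)^{1/2},\qquad
\Psi(t):=\sup_{B\in\cB}\,w(B)\,\bigl(1-\nu(2B)\bigr)^t,\qquad t>0 .
\]
A bump of unit Sobolev norm supported in $2B$ can have weighted norm of order $w(B)$, and $(1-\nu(2B))^N$ is the probability that the design misses it.

For upper bounds we have to discount design mass lying close to an algebraic hypersurface. Let $\cP$ be the space of polynomials of degree at most $\lceil\tau\rceil$. For $0<\gamma\le1/2$, put
\[
\nu_\gamma(B):=\inf_{P\in\cP}\ \nu\Bigl(\bigl\{u\in\gamma^{-1}B:\ |P(u)|\ge\gamma\sup_B|P|\bigr\}\Bigr).
\]
We call $\nu$ {\em $\gamma$-thick} if $\nu_\gamma(B)\ge\gamma\,\nu(2B)$ for all $B\in\cB$, and {\em thick} if this holds for some $\gamma$. The condition compares $\nu$ only with itself, so it imposes no lower bound on $\rho$ and no relation to $\mu$. We call a set $V$ {\em $\kappa$-plump} if $V\cap B(x,r)$ contains a ball of radius $\kappa r$ whenever $x\in V$ and $r\le1$. The space $\R^d$ and all domains satisfying an interior cone condition are plump.

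\begin{proposition}\label{prop:thick}
For every $A\ge1$ there exist $\gamma,c>0$, depending only on $A$, $d$ and $\tau$, with the following property. If $\nu$ dominates $b$ times Lebesgue measure on a ball $B'\subseteq AB$ of radius at least $r_B/A$, then
\begin{equation}\label{eq:thickball}
\nu_\gamma(B)\ge c\,b\,r_B^d .
\end{equation}
Consequently, the following measures are thick:
\begin{enumerate}
\item[(i)] those with a density bounded above and away from zero on a plump set, and zero elsewhere;
\item[(ii)] invertible affine images of measures with a bounded, radially non-increasing density, such as all non-degenerate Gaussian and Student distributions;
\item[(iii)] finite mixtures of thick measures.
\end{enumerate}
\end{proposition}

\begin{theorem}[Error of a random design]\label{thm:main}
Let $0<\gamma\le1/2$. There exist constants $c,C>0$, depending only on $d$, $\tau$, $\gamma$ and the constants in \eqref{eq:equiv}, such that the following hold for all probability measures $\mu,\nu$ on $U$, all $N\ge1$ and all $p\ge1$.
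\begin{enumerate}
\item[(i)] We have $e_p(N,\nu)\ge c\,\Psi(N/p)$. This remains true if $m_N^f$ is replaced by any other estimator based on $D_N$ and $f(D_N)$.
\item[(ii)] We have
\[
e_p(N,\nu)\le C\sup_{B\in\cB}\,w(B)\exp\bigl(-cN\nu_\gamma(B)/p\bigr).
\]
\item[(iii)] If $\nu$ is $\gamma$-thick, then
\[
c\,\Psi(N/p)\ \le\ e_p(N,\nu)\ \le\ C\,\Psi(cN/p).
\]
\end{enumerate}
Furthermore, if $\mu$ has a bounded density $\pi$, then (ii) holds for every integer $0\le\beta<\tau$ with $r_B^{\tau-\beta}\|\pi\|_{L^\infty(B)}^{1/2}$ in place of $w(B)$.
\end{theorem}

The two sides of (iii) have the same order whenever $\Psi(t/2)\le C\Psi(t)$, as is the case for products of powers and logarithms. In general, (i) and (iii) say that for a thick design no estimator improves on the predictive mean by more than constant factors in the error and the sample size. The predictive mean does not involve $\mu$, so this holds for all posteriors at once.

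Claim (ii) takes over the role of the second claim of \cite[Theorem 3]{hstz}. It is explicit in $\nu$, has no exceptional event, and has a supremum in place of a sum. Since the constants do not depend on $p$, Markov's inequality with $p=\log(1/\delta)\ge1$ also shows, for thick $\nu$ and each $f$, that with probability at least $1-\delta$,
\[
\|f-m_N^f\|_{H^\beta_\mu}\le C\,\Psi\bigl(cN/\log(1/\delta)\bigr)\|f\|_{H_k(U)}.
\]

\begin{remark}[Thickness cannot be omitted]
Let $U=\R^d$, $d\ge2$, $\tau>3/2$ and $\beta=0$. Let $\nu$ and $\mu$ be uniform on $\{0\}\times[0,1]^{d-1}$ and $\{\delta\}\times[0,1]^{d-1}$, respectively, with $0<\delta<1/2$. A smooth compactly supported $f$ equal to $u_1$ on $[0,1]^d$ has $m_N^f=0$, so $e_p(N,\nu)\ge c\delta$ for all $N$. On the other hand, balls with $r_B\le2\delta$ have $w(B)\le C\delta^{\tau-1/2}$, and larger balls with $\mu(B)>0$ have $\nu(2B)\ge c\delta^{d-1}$. Hence $\lim_{t\to\infty}\Psi(t)\le C\delta^{\tau-1/2}$, which is $o(\delta)$. $\blacksquare$
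\end{remark}

The predictive variance does not depend on $f$ and is much easier to analyse. We record the following by-product of the proof.

\begin{proposition}\label{prop:var}
Suppose $\nu$ is $\gamma$-thick, and let $v_t(u)=\int_0^1r^{2\tau-d-1}(1-\nu(B(u,r)))^t\,dr$. Then, with constants as in Theorem \ref{thm:main},
\[
c\,v_N(u)\le\EE\,k_N(u,u)\le C\,v_{cN}(u)\qquad\text{for all }u\in U .
\]
\end{proposition}

\subsection{Design Measures Attaining a Given Rate}\label{ssec:rates}

We first specialize to the setting of \eqref{eq:old}, reading the cone condition there as uniform in $N$.

\begin{corollary}\label{cor:old}
Suppose $\pi$ is bounded and $V\subseteq U$ is $\kappa$-plump, with $\rho\ge\rho_{\min}>0$ on $V$ and $\pi\le C_1^2N^{-2\tau/d}$ on $U\setminus V$. Then there exists a constant $C$, independent of $N$, $p$, $V$ and $\nu$, such that
\[
e_p(N,\nu)\le C\,(p/N)^{\frac{\tau-\beta}{d}}\qquad\text{for all integers }0\le\beta\le\tau .
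\]
If $U$ is bounded, then also $\EE\int_Uk_N(u,u)\,\mu(du)\le CN^{1-2\tau/d}$.
\end{corollary}

Thus the loss $N^\varepsilon$ in \eqref{eq:old} disappears, and no logarithm takes its place. More importantly, the hypotheses can be replaced by a condition that is also necessary.

\begin{corollary}\label{cor:rates}
Let $\nu$ be independent of $N$, and fix $\alpha>0$ and $p\ge1$. If $e_p(N,\nu)=\mathcal O(N^{-\alpha})$, then there exists $C$ such that
\begin{equation}\label{eq:crit}
r_B^{\,s}\,\mu(B)^{1/2}\le C\,\nu(2B)^\alpha\qquad\text{for all }B\in\cB .
\end{equation}
If $\nu$ is thick, the converse holds. Furthermore, with $\beta=0$ and $\theta=d/(2\tau)$, we have the following.
\begin{enumerate}
\item[(i)] If $\mu$ and $\nu$ have densities, the rate $N^{-\tau/d}$ requires $\rho\ge c\,\pi^{\theta}$ almost everywhere, for some $c>0$.
\item[(ii)] Let $U$ be plump. Some design measure attains the rate $N^{-\tau/d}$ if and only if
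\[
S:=\sum_{z\in\Z^d}\mu\bigl(z+[0,1)^d\bigr)^\theta<\infty .
\]
In that case the density $\rho\propto\I_U\,(\cM\mu)^\theta$, where $\cM\mu(u)=\sup_{0<r\le3}r^{-d}\mu(B(u,r))$, gives $e_p(N,\nu)\le C(pS/N)^{\tau/d}$, with $C$ independent of $\mu$, $N$ and $p$.
\item[(iii)] If $\mu$ has unbounded support, then $e_p(N,\mu)$ is not $\mathcal O(N^{-\alpha})$ for any $\alpha>1/2$.
\end{enumerate}
\end{corollary}

Oversampling of the tails was suggested in \cite{hstz} on the basis of an upper bound. Claims (i) and (iii) show that it is necessary. For a thick posterior, $\nu=\mu$ satisfies \eqref{eq:crit} with $\alpha=1/2$, so the exponent in (iii) is exact. By H\"older's inequality, the sum $S$ in (ii) is finite whenever $\mu$ has a finite moment of some order greater than $2\tau-d$. If $U$ is bounded, then $S$ is bounded uniformly over all posteriors, with or without a density.

\subsection{Optimal Design for an Arbitrary Posterior}\label{ssec:opt}

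For a concentrated or singular posterior, errors far below $N^{-\tau/d}$ are possible. The natural benchmark is
\[
e^*(n):=\inf_{\mathcal A}\ \sup_{\|f\|_{H_k(U)}\le1}\bigl(\EE\|f-\mathcal A(f)\|^2_{H^\beta_\mu}\bigr)^{1/2},\qquad n\ge0 .
\]
The infimum is over all measurable algorithms that use at most $n$ values of $f$. They may be nonlinear, may depend on $\mu$, and may choose their points sequentially and at random.

By a {\em dyadic cube} of level $j\ge0$ we mean a set $Q=d^{-1/2}2^{-j}(z+[0,1)^d)$ with $z\in\Z^d$. We write $x_Q$ for its centre and $r_Q=2^{-j}$ for its diameter, and put
\[
B_Q:=B(x_Q,r_Q),\qquad w(Q):=r_Q^{\,s}\,\mu(Q)^{1/2}\le w(B_Q).
\]
With $\log_+x=\log\max\{x,1\}$, define a threshold $\lambda_N>0$ and a design measure $\nu_N^*$ by
\begin{equation}\label{eq:design}
\sum_Q\log_+^2\frac{w(Q)}{\lambda_N}=N,\qquad
\nu_N^*:=\frac1N\sum_Q\log_+^2\frac{w(Q)}{\lambda_N}\ \mathrm{Unif}(U\cap2B_Q).
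\end{equation}
Both sums have finitely many non-zero terms, and there is no constant to tune.

\begin{theorem}[Optimal random design]\label{thm:opt}
Suppose $U$ is plump. For every $p\ge1$ and $\alpha>0$ there exist constants $C,C'$, independent of $\mu$ and $N$, such that for every probability measure $\mu$ on $U$ and every $N\ge1$,
\[
e_p(N,\nu_N^*)\le C\lambda_N\le C'\max_{0\le n\le N}\Bigl(\frac{n+1}{N}\Bigr)^{\alpha}e^*(n).
\]
\end{theorem}

The design does not depend on $\alpha$. If $e^*(n)\le A(n+1)^{-\alpha}$ for all $n$, then the predictive mean has error at most $C'AN^{-\alpha}$. If $(n+1)^\alpha e^*(n)$ is non-decreasing up to a constant factor for some $\alpha$, then $e_2(N,\nu^*_N)$ has the same order as $e^*(N)$.

As in \cite{hstz}, the design is built from the posterior, and we do not address how to learn it. An approximation suffices: if $\mu\le A\tilde\mu$, the design built from $\tilde\mu$ satisfies the bound for $\tilde\mu$ multiplied by $A^{1/2}$.

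\subsection{Error in the Surrogate Posterior}\label{ssec:post}

\begin{corollary}\label{cor:hell}
Suppose $\mu_0$ has no atoms, $\Phi_*\in H_k(U)$ and $\nu$ is $\gamma$-thick. Define $\Psi$ with $\mu=\mu^{\Phi_*}$ and $\beta=0$. Then there exist $c,C>0$, independent of $N$ and depending on $\nu$ only through $\gamma$, such that
\[
c\,\Psi(N/2)\le\sup_{\|\Phi-\Phi_*\|_{H_k(U)}\le1}\Bigl(\EE\,\dhh\bigl(\mu^\Phi,\mu^{m_N^\Phi}\bigr)^2\Bigr)^{1/2}\le C\,\Psi(cN).
\]
\end{corollary}

The comparison of designs through $\Psi$ therefore applies to the approximate posterior itself. A known unbounded part of $\Phi$, such as a quadratic, can be used as the prior mean of the GP and absorbed into $\mu_0$.

\subsection{Relation to Previous Studies}\label{ssec:prev}

Apart from \cite{hstz}, the closest result is due to Krieg, Novak and Sonnleitner \cite{kns}. For integer $\tau$, a bounded domain and the unweighted norm, they obtain the rate $N^{-\tau/d}$ from i.i.d.\ points with $\nu(B)\ge c\,\mathrm{vol}(B)$, and they ask which sampling measures are optimal. Their estimator is a moving least squares method, which is local by construction. We borrow from them, and from \cite{ks}, the use of a random local length scale in place of the fill distance. What is new in Theorem \ref{thm:main} is the two-sided dependence on $(\mu,\nu)$, and that it is attained by the GP mean for any kernel satisfying \eqref{eq:equiv}.

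As in \cite{hstz,kns}, our supremum over $f$ is outside the expectation. With the supremum inside, uniform i.i.d.\ points necessarily lose a logarithm \cite{ks}. For that stronger criterion, Fang et al.\ \cite{fang} obtain $(\log N/N)^{\tau/d}$ for kernel interpolation at randomly pivoted Cholesky nodes.

For kernel quadrature, the benefit of tempering was observed by Briol et al.\ \cite{briol}. Bandoni, Robert and Stoehr \cite{brs} recently derived explicit tempered sampling densities, with minimax rates for several families of targets on bounded and unbounded domains. Their results concern integration, not the weighted approximation error. Comparisons of two measures on balls also govern noisy regression under covariate shift \cite{pmw}.

Selecting cubes by the size of $w(Q)$ goes back to Birman and Solomjak \cite{bs}. Kesseb\"ohmer, Niemann and Wiegmann \cite{kn,kw} use it to find the exponents of the widths of Sobolev embeddings for general measures on a cube. Krieg \cite{krieg} attains optimal randomized rates in general Hilbert spaces by a multilevel method built on the singular functions of the embedding. Theorem \ref{thm:opt} shows that for Sobolev kernels the ordinary GP mean suffices, with a design computed from masses of cubes.

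Finally, Mourtada and Rosasco \cite{mr} analyse ridge regression by adding one sample point and using exchangeability. Their bound degenerates as the ridge parameter tends to zero. Lemmas \ref{lem:cluster} and \ref{lem:key} are in the same spirit, but add a whole cluster of points and apply to interpolation.

\section{Examples}\label{sec:ex}

We close with two cases in which the bounds can be evaluated. In both, $U=\R^d$ and $\beta=0$, and $\asymp$ denotes equality up to constant factors. The calculations are in the appendix.

\begin{example}[Gaussian posterior and design]\label{ex:gauss}
Let $\mu=\mathcal N(0,I)$ and $\nu=\mathcal N(0,\sigma^2I)$. Up to a shift, this is the pair studied numerically in \cite{hstz}, there with $d=1$ and a Gaussian kernel. For our kernels, fixed $p$ and $\sigma$, and $N\ge2$,
\[
e_p(N,\nu)\asymp
\begin{cases}
N^{-\sigma^2/2}\,(\log N)^{-(2\tau-d\sigma^2)/4},&\sigma^2<2\tau/d,\\[1mm]
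N^{-\tau/d},&\sigma^2\ge2\tau/d .
\end{cases}
\]
The optimal rate is attained exactly when the variance is inflated by a factor of at least $2\tau/d$. For the Mat\'ern-$5/2$ kernel in one dimension we have $\tau=3$. Sampling from the posterior then gives $N^{-1/2}(\log N)^{-5/4}$, whereas $\sigma^2=6$ gives $N^{-3}$.
\end{example}

\begin{example}[Partially identified parameter]\label{ex:ridge}
Let $1\le d_0<d$ and $0\le\epsilon\le1$, and let $\mu=\mathrm{Unif}([0,1]^{d_0})\otimes\mathcal N(0,\epsilon^2I_{d-d_0})$. This models data that determine $d-d_0$ coordinates to accuracy $\epsilon$ and say nothing about the rest. Uniformly in $\epsilon$ and $N$,
\[
e_2(N,\nu_N^*)\asymp e^*(N)\asymp N^{-1/2}h^{\tau-d/2},\qquad
h=\max\bigl\{N^{-1/d_0},\,(\epsilon^{d-d_0}/N)^{1/d}\bigr\}.
\]
The error improves as the data become more informative. In contrast, any fixed design with a bounded density has error at least $cN^{-\tau/d}\max\{\epsilon,N^{-1/d}\}^{-(d-d_0)/2}$, which grows as $\epsilon$ decreases.
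\end{example}

\section*{Appendix: Proofs of Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The constants $c,C>0$ may change from line to line, and depend only on the quantities allowed in the statement being proved. In the lemmas these are the quantities listed in Theorem \ref{thm:main}.

\begin{proof}[Proof of Proposition \ref{prop:hell}]
Let $g=\Phi-\Phi'$ and $b=\log\int e^g\,d\mu^\Phi\in[-L,L]$, with all norms taken in $L^2_{\mu^\Phi}$. Then $\sqrt2\,\dhh=\|1-e^{(g-b)/2}\|$, which lies between $\frac12e^{-L}\|g-b\|$ and $\frac12e^{L}\|g-b\|$. Now $\|g-b\|^2\ge\mathrm{Var}_{\mu^\Phi}(g)$, and $|b|\le e^L|e^b-1|\le e^{2L}\|g\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thick}]
Write $r=r_B$. By scaling and equivalence of norms on $\cP$, we have $\sup_B|P|+r\sup_{B'}|\nabla P|\le C\sup_{B'}|P|$. Hence $|P|\ge\frac12\sup_{B'}|P|\ge c\sup_B|P|$ on a subset of $B'$ of volume at least $cr^d$. This gives \eqref{eq:thickball} for small $\gamma$.

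Decreasing $\gamma$ does not decrease $\nu_\gamma$. For thickness it therefore suffices to find, for each $B\in\cB$, a ball $B'$ as in the statement on which $\rho\ge c\sup_{2B}\rho$. In case (i) there is nothing to prove unless $2B$ meets the plump set, and then plumpness provides $B'$.

In case (ii) we may assume that $\rho(u)$ is a non-increasing function of $|Tu|$, for an invertible matrix $T$. Let $y$ minimize $|Tu|$ over the closure of $2B$. If $|Ty|\ge r$, let $B'$ have centre $(1-r/|Ty|)y$ and radius $r/\|T\|$. Then $|Tu|\le|Ty|$ on $B'$. If $|Ty|<r$, let $B'=B(0,\delta r)$, where $\delta$ is such that $\rho$ is bounded away from zero on $B(0,\delta)$. In both cases the centre of $B'$ is within $\|T^{-1}\|r$ of $y$, as required.

Case (iii) holds because $\nu_\gamma(B)$ is superadditive and homogeneous in $\nu$.
\end{proof}

\subsection*{Preparations for Theorem \ref{thm:main}}

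We first pass to $\R^d$. Let $\Pi_0$ be the orthogonal projection in $H^\tau(\R^d)$ onto $H_0=\{g:g|_U=0\}$. Let $H$ be the space $H^\tau(\R^d)$ with the Hilbert norm
\[
\|g\|^2:=\|g|_U\|_{H_k(U)}^2+\|\Pi_0g\|_{H^\tau(\R^d)}^2 ,
\]
which is equivalent to the usual one by \eqref{eq:equiv}. The map $g\mapsto(g|_U,\Pi_0g)$ is an isometry of $H$ onto $H_k(U)\oplus H_0$. We identify $f\in H_k(U)$ with its extension satisfying $\Pi_0f=0$. For a finite tuple $X$ of points of $U$, let $Z_X=\{g\in H:g|_X=0\}$, and let $R_X$ be the orthogonal projection of $f$ onto $Z_X$ in $H$. The isometry shows that
\[
R_{D_N}|_U=f-m_N^f,\qquad k_N(u,u)^{1/2}=\sup\{|g(u)|:g\in Z_{D_N},\ \|g\|\le1\}.
\]

On balls we use the Sobolev--Slobodeckij norms, which on $\R^d$ are equivalent to the Fourier norms. If finitely many $g_i\in H$ have disjoint supports, then
\begin{equation}\label{eq:disj}
\Bigl\|\sum_ig_i\Bigr\|^2\le C\sum_i\|g_i\|^2 .
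\end{equation}
Indeed, the terms of integer order are additive. In the Slobodeckij double integral, at most two of the differences $\partial^{\mathbf a}g_i(u)-\partial^{\mathbf a}g_i(v)$ are non-zero for each pair $(u,v)$.

We say that $X$ {\em resolves} a dyadic cube $Q$ if
\[
\sup_{B_Q}|P|\le\frac2\gamma\,\max\bigl\{|P(u)|:u\in X\cap(2/\gamma)B_Q\bigr\}\qquad\text{for all }P\in\cP,
\]
where an empty maximum is zero. Let $\cW(X)$ be the set of dyadic cubes that are not resolved by $X$, but all of whose strict ancestors are. Cubes of level $0$ have no ancestors. A cube is not resolved if $(2/\gamma)B_Q$ contains at most one distinct point of $X$, because $\cP$ contains the affine functions. Hence $\cW(X)$ is a partition of $\R^d$.

\begin{lemma}\label{lem:empty}
There exist constants $K\in\mathbb N$ and $0<\eta\le1/4$ such that, for every dyadic cube $Q$, there is a family $\cG_Q$ of at most $K$ balls of radius $\eta r_Q$ with the following properties. Every $G\in\cG_Q$ satisfies $4G\subseteq(2/\gamma)B_Q$ and $\nu(G)\ge\nu_\gamma(B_Q)/K$. Every $X$ that does not resolve $Q$ satisfies $X\cap4G=\emptyset$ for some $G\in\cG_Q$.
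\end{lemma}

\begin{proof}
There is $C_0$ such that $|\nabla P|\le C_0r_Q^{-1}\sup_{B_Q}|P|$ on $(2/\gamma)B_Q$ for all $P\in\cP$. Choose $\eta\le1/4$ with $5\eta C_0\le\gamma/2$. Cover $\gamma^{-1}B_Q$ by $K$ balls of radius $\eta r_Q$ centred in it, and let $\cG_Q$ consist of those with mass at least $\nu_\gamma(B_Q)/K$.

If $X$ does not resolve $Q$, there is $P\in\cP$ with $\sup_{B_Q}|P|=1$ and $|P|<\gamma/2$ on $X\cap(2/\gamma)B_Q$. The set $\{u\in\gamma^{-1}B_Q:|P(u)|\ge\gamma\}$ is non-empty and has mass at least $\nu_\gamma(B_Q)$, so it meets some $G\in\cG_Q$. Then $|P|\ge\gamma-5\eta C_0\ge\gamma/2$ on $4G$, and so $X\cap4G=\emptyset$.
\end{proof}

Put $A=5/\gamma$ and $\Omega=B(0,A)$. If $\hat Q$ is the parent of $Q$, then
\begin{equation}\label{eq:parent}
B_Q\subseteq B_{\hat Q},\qquad 2B_Q\subseteq2B_{\hat Q},\qquad(2/\gamma)B_{\hat Q}\subseteq AB_Q .
\end{equation}
Define the rescaling $T_Qg(z)=r_Q^{d/2-\tau}g(x_Q+r_Qz)$. For the Fourier norms we have
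\begin{equation}\label{eq:scale}
\|T_Qg\|^2_{H^\zeta(\R^d)}=r_Q^{-2\tau}\int(1+r_Q^2|\xi|^2)^\zeta|\hat g(\xi)|^2\,d\xi,
\qquad\text{and so}\qquad
\|g\|\le C\|T_Qg\|_{H^\tau(\R^d)} .
\end{equation}
For $d/2<\zeta\le\tau$, define seminorms on $H$ by
\[
q_{Q,\zeta}(g)=\inf_{P\in\cP}\|T_Qg-P\|_{H^\zeta(\Omega)}\quad\text{if }r_Q<1,\qquad
q_{Q,\zeta}(g)=\|T_Qg\|_{H^\zeta(\Omega)}\quad\text{if }r_Q=1 .
\]
The next lemma combines two classical tools: the description of Sobolev norms by local polynomial approximation \cite{triebel}, and the norming set argument for functions with scattered zeros \cite{nww}.

\begin{lemma}\label{lem:local}
Let $d/2<\zeta\le\tau$. With constants that may also depend on $\zeta$, the following hold.
\begin{enumerate}
\item[(i)] For all $g\in H$ and all $Q$, $q_{Q,\zeta}(g)\le C\|g\|$. If $\zeta<\tau$, then $\sum_Qq_{Q,\zeta}(g)^2\le C\|g\|^2$, where the sum is over the cubes of all levels.
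\item[(ii)] If $Q\in\cW(X)$ and $g\in Z_X$, then $\|T_Qg\|_{H^\zeta(\Omega)}\le Cq_{Q,\zeta}(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The balls $AB_Q$ of any one level have bounded overlap, so level $0$ contributes at most $C\|g\|^2$ to the sum. At a level with $r_Q=r<1$, write $g=g_1+g_2$, where $\hat g_1=\hat g\,\I_{\{r|\xi|\le1\}}$. Let $\bar\tau=\lceil\tau\rceil+1$. The Bramble--Hilbert lemma gives $\inf_{P\in\cP}\|F-P\|_{H^{\bar\tau}(\Omega)}\le C|F|_{H^{\bar\tau}(\Omega)}$, and hence
\[
q_{Q,\zeta}(g)\le C|T_Qg_1|_{H^{\bar\tau}(\Omega)}+\|T_Qg_2\|_{H^\zeta(\Omega)} .
\]
By bounded overlap and Plancherel's theorem, as in \eqref{eq:scale},
\[
\sum_{r_Q=r}q_{Q,\zeta}(g)^2\le C\int\min\bigl\{(r|\xi|)^{2(\bar\tau-\tau)},\,(r|\xi|)^{2(\zeta-\tau)}\bigr\}\,|\xi|^{2\tau}|\hat g(\xi)|^2\,d\xi .
\]
The minimum is at most $1$. If $\zeta<\tau$, its sum over $r=2^{-j}$ is bounded uniformly in $\xi$.

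(ii) There is nothing to prove at level $0$. Otherwise $X$ resolves $\hat Q$. Since $g$ vanishes on $X$, \eqref{eq:parent} and the Sobolev embedding theorem give, for every $P\in\cP$,
\[
\sup_{B(0,1)}|P|\le\frac2\gamma\sup_\Omega|P-T_Qg|\le C\|T_Qg-P\|_{H^\zeta(\Omega)} .
\]
The left-hand side dominates $c\|P\|_{H^\zeta(\Omega)}$. The triangle inequality and the infimum over $P$ give the claim.
\end{proof}

The following two lemmas are the core of the argument. Let $Y$ be a finite tuple in $U$ and $n\ge1$. We write $Y\setminus G$ for the tuple of entries outside $G$. A pair $(Q,G)$ with $G\in\cG_Q$ is called an {\em $n$-cluster of $Y$} if
\[
\text{exactly $n$ entries of $Y$ lie in $4G$,}\quad\text{all of these lie in $G$,}\quad\text{and}\quad Q\in\cW(Y\setminus G).
\]

\begin{lemma}[Leaving out clusters]\label{lem:cluster}
There exists $C$, independent of $Y$, $n$ and $f$, such that
\[
\sum_{(Q,G)\ n\text{-cluster of }Y}\|R_{Y\setminus G}-R_Y\|^2\le C\|f\|^2 .
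\]
\end{lemma}

\begin{proof}
\underline{Step 1:} Let $(Q,G)$ and $(Q',G')$ be $n$-clusters with $2G\cap2G'\ne\emptyset$. We claim that $r_{Q'}>\eta r_Q/A$. Suppose not. Then $Q'$ has a parent, and this parent is resolved by $Y\setminus G'$. Taking $P=1$ and using \eqref{eq:parent}, we see that $AB_{Q'}$ contains an entry of $Y$ outside $G'$. It also contains $2G'$, and so it contains at least $n+1$ entries. But $AB_{Q'}$ meets $2G$ and has diameter at most $2\eta r_Q$, so it lies in $4G$. This is a contradiction.

By symmetry, $r_{Q'}/r_Q$ lies between $\eta/A$ and $A/\eta$. For a given $n$-cluster $(Q,G)$, the ball $2G$ therefore meets $2G'$ for only a bounded number of $n$-clusters $(Q',G')$. A greedy colouring splits the $n$-clusters into a bounded number of families, in each of which the balls $2G$ are disjoint. Each family is finite, since every $G$ contains an entry of $Y$. It suffices to treat one such family $\{(Q_i,G_i)\}$.

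\underline{Step 2:} Let $\delta_i=R_{Y\setminus G_i}-R_Y$. Since $Z_Y\subseteq Z_{Y\setminus G_i}$, this is the orthogonal projection of $f$ onto $Z_{Y\setminus G_i}\ominus Z_Y$. Hence $\|\delta_i\|^2=\langle f-R_Y,\delta_i\rangle$.

Let $\chi_i$ be obtained by translating and dilating one fixed smooth function, such that $\chi_i=1$ on $G_i$ and $\chi_i$ has compact support in $2G_i$. The function $(1-\chi_i)\delta_i$ vanishes on all of $Y$, so it is orthogonal to $f-R_Y$. Therefore
\begin{equation}\label{eq:cut}
\|\delta_i\|^2=\langle f-R_Y,\chi_i\delta_i\rangle .
\end{equation}

\underline{Step 3:} The function $\chi_i(x_{Q_i}+r_{Q_i}\,\cdot)$ is a translate of a fixed smooth function, and is supported in $B(0,2/\gamma)\subset\Omega$. Moreover $Q_i\in\cW(Y\setminus G_i)$ and $\delta_i\in Z_{Y\setminus G_i}$. By \eqref{eq:scale} and Lemma \ref{lem:local} with $\zeta=\tau$,
\[
\|\chi_i\delta_i\|\le C\|T_{Q_i}(\chi_i\delta_i)\|_{H^\tau(\R^d)}\le C\|T_{Q_i}\delta_i\|_{H^\tau(\Omega)}\le C\|\delta_i\| .
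\]
Summing \eqref{eq:cut}, and using $\|f-R_Y\|\le\|f\|$ and \eqref{eq:disj}, we obtain
\[
\sum_i\|\delta_i\|^2\le\|f\|\,\Bigl\|\sum_i\chi_i\delta_i\Bigr\|\le C\|f\|\Bigl(\sum_i\|\delta_i\|^2\Bigr)^{1/2}.
\]
This proves the lemma.
\end{proof}

\begin{lemma}[The residual does not concentrate in unlikely gaps]\label{lem:key}
Let $d/2<\zeta<\tau$, and write $q_Q=q_{Q,\zeta}$. Then, with $C$ depending also on $\zeta$,
\[
\EE\sum_{Q\in\cW(D_N)}\exp\Bigl(\frac{N\nu_\gamma(B_Q)}{2K}\Bigr)\,q_Q(R_{D_N})^2\le C\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Put $n_Q=\lfloor N\nu_\gamma(B_Q)/K\rfloor$ and
\[
S_n=\EE\sum_{Q\in\cW(D_N),\ n_Q=n}q_Q(R_{D_N})^2 .
\]
The left-hand side of the claim is at most $\sum_{n\ge0}e^{(n+1)/2}S_n$. Since $e^{1/2}<2$, it suffices to show that $S_n\le C2^{-n}\|f\|^2$. For $n=0$ this follows from Lemma \ref{lem:local}(i).

Let $n\ge1$. By Lemma \ref{lem:empty}, $S_n\le\sum_{n_Q=n}\sum_{G\in\cG_Q}a_{Q,G}$, where
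\[
a_{Q,G}=\EE\bigl[\I_{\{Q\in\cW(D_N),\ D_N\cap4G=\emptyset\}}\,q_Q(R_{D_N})^2\bigr].
\]
Let $Y$ consist of $N+n$ i.i.d.\ samples from $\nu$. The event that $(Q,G)$ is an $n$-cluster of $Y$ is a disjoint union over the $\binom{N+n}{n}$ possible index sets of the entries in $G$. For a fixed index set, these $n$ entries lie in $G$ with probability $\nu(G)^n$. The other entries form an independent copy of $D_N$, which must avoid $4G$ and have $Q$ in its partition. Hence
\[
\EE\bigl[\I_{\{(Q,G)\text{ is an $n$-cluster of }Y\}}\,q_Q(R_{Y\setminus G})^2\bigr]=\binom{N+n}{n}\nu(G)^n\,a_{Q,G}.
\]
If $n_Q=n$, then $N\nu(G)\ge n$, and so $\binom{N+n}{n}\nu(G)^n\ge n^n/n!\ge2^{n-1}$. With both sums below running over the $n$-clusters of $Y$, it follows that
\[
S_n\le2^{1-n}\,\EE\sum q_Q(R_{Y\setminus G})^2\le C2^{-n}\,\EE\sum\Bigl(q_Q(R_Y)^2+\|R_{Y\setminus G}-R_Y\|^2\Bigr).
\]
Each $Q$ occurs in at most $K$ pairs. By Lemma \ref{lem:local}(i) and Lemma \ref{lem:cluster}, the last sum is at most $C\|f\|^2$ for every realization of $Y$.
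\end{proof}

\subsection*{Proofs of the Results in Section \ref{sec:gp}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\underline{Step 1:} We prove (i). Fix $\phi\in C_c^\infty(B(0,2))$ with $\phi(z)=z_1^\beta$ on $B(0,1)$. For $B=B(x,r)\in\cB$, let
\begin{equation}\label{eq:bump}
\phi_B(u)=c_0\,r^{\tau-d/2}\phi\bigl((u-x)/r\bigr).
\end{equation}
As in \eqref{eq:scale}, we can choose $c_0>0$ such that $\|\phi_B\|\le1$ for all $B$. Since $|\partial_1^\beta\phi_B|\ge c_0r^s$ on $B$, we have $\|\phi_B\|_{H^\beta_\mu}\ge c_0w(B)$.

With probability $(1-\nu(2B))^N$ no training point lies in $2B$. Any estimator then returns the same function $g$ for $\phi_B$ and $-\phi_B$, and
\[
\|\phi_B-g\|_{H^\beta_\mu}^p+\|\phi_B+g\|_{H^\beta_\mu}^p\ge2\|\phi_B\|_{H^\beta_\mu}^p .
\]
Taking expectations and the supremum over $B$ gives (i).

\underline{Step 2:} We prove (ii). Let $\|f\|\le1$, fix $\zeta\in(\beta+d/2,\tau)$, and write $R=R_{D_N}$ and $\cW=\cW(D_N)$. For $Q\in\cW$, scaling, the Sobolev embedding theorem and Lemma \ref{lem:local}(ii) give
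\begin{equation}\label{eq:oneQ}
\sum_{|\mathbf a|\le\beta}\int_Q|\partial^{\mathbf a}R|^2\,d\mu\le C\mu(Q)\,r_Q^{2s}\,\|T_QR\|_{H^\zeta(\Omega)}^2\le Cw(Q)^2q_Q(R)^2 .
\end{equation}
Let $p\ge2$. We sum over $Q\in\cW$ and apply H\"older's inequality. Since $\sum_Qq_Q(R)^2\le C$, this yields
\[
\|R\|_{H^\beta_\mu}^p\le C^p\sum_{Q\in\cW}w(Q)^p\,q_Q(R)^2 .
\]
Lemma \ref{lem:key} now gives
\begin{equation}\label{eq:cubes}
e_p(N,\nu)\le C\sup_Q\,w(Q)\exp\bigl(-cN\nu_\gamma(B_Q)/p\bigr),
\end{equation}
with $c=1/(2K)$. For $1\le p<2$ we use $e_p\le e_2$ and halve $c$. As $w(Q)\le w(B_Q)$, this proves (ii).

If $\pi$ is bounded and $\beta<\tau$, we instead take $\max\{\beta,d/2\}<\zeta<\tau$. The left-hand side of \eqref{eq:oneQ} is then at most $C\|\pi\|_{L^\infty(Q)}r_Q^{2(\tau-\beta)}\|T_QR\|^2_{H^\zeta(\Omega)}$, and the rest of the argument is unchanged.

\underline{Step 3:} We prove (iii). Apply thickness to $B(x,1)$, with $P(u)=u_1-x_1$. This gives $\gamma\,\nu(B(x,\gamma))\le1-\nu(B(x,\gamma))$, so every ball $G$ of radius at most $\gamma$ has $\nu(G)\le1/(1+\gamma)$. Since $-\log(1-y)\le y/(1-y)$, every such ball satisfies
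\begin{equation}\label{eq:noatom}
e^{-\nu(G)}\le(1-\nu(G))^{\gamma/(1+\gamma)} .
\end{equation}
Cover $B\in\cB$ by a bounded number of balls of radius $\gamma r_B/2$ centred in $B$. One of them, $B'$, has $w(B')\ge cw(B)$, and $2B'\subseteq2B$. By thickness and \eqref{eq:noatom},
\[
w(B)\,e^{-cN\nu_\gamma(B)/p}\le Cw(B')\,e^{-c\gamma N\nu(2B')/p}\le C\,\Psi(c'N/p).
\]
Together with (i) and (ii), this completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Let $\delta=\min\{1,\mathrm{dist}(u,D_N)\}$. If $\delta>0$, the function \eqref{eq:bump} with $\beta=0$ and $B=B(u,\delta/2)$ vanishes on $D_N$. Hence $k_N(u,u)\ge c\delta^{2\tau-d}$, and $\EE\,\delta^{2\tau-d}=(2\tau-d)v_N(u)$.

Conversely, Lemma \ref{lem:local} gives $k_N(u,u)\le Cr_Q^{2\tau-d}$ for the cube $Q\in\cW(D_N)$ containing $u$. By Lemma \ref{lem:empty}, a given cube is unresolved with probability at most $K\exp(-N\nu_\gamma(B_Q)/K)$. So, for every $\nu$,
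\begin{equation}\label{eq:var}
\EE\,k_N(u,u)\le C\sum_{Q\ni u}r_Q^{2\tau-d}\exp\bigl(-N\nu_\gamma(B_Q)/K\bigr).
\end{equation}
For $\gamma r_Q/2<r\le\gamma r_Q$ we have $B(u,r)\subseteq2B_Q$. By thickness and \eqref{eq:noatom}, the exponential is then at most $(1-\nu(B(u,r)))^{cN}$. Averaging over these $r$ and summing over the levels gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:old}]
The case $\beta=\tau$ follows from $\|R_{D_N}\|\le\|f\|$, so let $\beta<\tau$. If $B\in\cB$ meets $V$, then $2B\cap V$ contains a ball of radius $\kappa r_B$, and \eqref{eq:thickball} gives $\nu_\gamma(B)\ge cr_B^d$. Moreover $r^{\tau-\beta}e^{-cNr^d/p}\le C(p/N)^{(\tau-\beta)/d}$ for all $r>0$. If $B$ does not meet $V$, then $\|\pi\|_{L^\infty(B)}^{1/2}\le C_1N^{-\tau/d}$. The last statement of Theorem \ref{thm:main} gives the first claim.

For $u\in V$, \eqref{eq:var} gives $\EE\,k_N(u,u)\le C\sum_j2^{-j(2\tau-d)}\exp(-cN2^{-jd})\le CN^{1-2\tau/d}$. Finally, $k_N(u,u)\le C$ everywhere, and $\mu(U\setminus V)\le CN^{-2\tau/d}$ if $U$ is bounded.
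\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
\underline{Step 1:} Suppose $e_p(N,\nu)=\mathcal O(N^{-\alpha})$, and let $y=\nu(2B)$. Theorem \ref{thm:main}(i) gives $w(B)(1-y)^N\le CN^{-\alpha}$ for all $N$. If $y=0$, then $w(B)=0$. If $0<y\le1/2$, take $N=\lceil1/y\rceil$, for which $(1-y)^N\ge1/8$. If $y>1/2$, use $w(B)\le1$. This proves \eqref{eq:crit}. The converse follows from Theorem \ref{thm:main}(iii) and $y^\alpha(1-y)^t\le Ct^{-\alpha}$.

For (i), divide \eqref{eq:crit} with $\alpha=\tau/d$ by $r_B^\tau$, and apply the Lebesgue differentiation theorem.

\underline{Step 2:} We prove (ii). For $\alpha=\tau/d$ and $r_B=1$, \eqref{eq:crit} reads $\mu(B)^\theta\le C\nu(2B)$. Summing over a lattice covering of $\R^d$ by unit balls gives $S<\infty$.

Conversely, suppose $S<\infty$. Let $\mu_z$ be the restriction of $\mu$ to $z+[0,1)^d$, with total mass $a_z$. The function $\cM\mu_z$ vanishes outside a set of bounded volume. By the weak type $(1,1)$ maximal inequality for measures, the set $\{\cM\mu_z>t\}$ therefore has volume at most $C\min\{1,a_z/t\}$. As $\theta<1$, integration gives Kolmogorov's inequality $\int(\cM\mu_z)^\theta\le Ca_z^\theta$, and hence $\int(\cM\mu)^\theta\le CS$.

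Let $B\in\cB$ have radius $r$ and $\mu(B)>0$. Choose $x\in B\cap U$ and a ball $B'\subseteq U\cap B(x,r)$ of radius $\kappa r$. For $u\in B'$ we have $B\subseteq B(u,3r)$, so $\rho(u)\ge c\,(r^{-d}\mu(B))^\theta/S$. By \eqref{eq:thickball}, $\nu_\gamma(B)\ge c\,w(B)^{d/\tau}/S$. Theorem \ref{thm:main}(ii) then gives $e_p(N,\nu)\le C(pS/N)^{\tau/d}$.

\underline{Step 3:} We prove (iii) by a De Giorgi iteration. Suppose \eqref{eq:crit} holds with $\nu=\mu$ and $q=2\alpha>1$. Fix $x$, and let $a_i=\mu(B_i)$, where $B_i=B(x,(1+2^{-i})/2)$. Cover $B_{i+1}$ by $C2^{id}$ balls of radius $2^{-i-3}$ centred in it. Their doubles lie in $B_i$, so
\[
a_{i+1}\le C_2\,b^i\,a_i^q,\qquad b=2^{d+2s},
\]
with $C_2$ independent of $x$ and $i$. If $C_2a_0^{q-1}\le b^{-1/(q-1)}$, induction gives $a_i\le a_0b^{-i/(q-1)}$, and hence $\mu(B(x,1/2))=0$. Thus $\mu(B(x,1))$ is bounded away from zero on the support of $\mu$. Since $\mu$ is finite, its support must be bounded.
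\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
\underline{Step 1:} Let $\cF(t)=\{Q:w(Q)\ge t\}$. It contains at most $2^{-2sj}t^{-2}$ cubes of level $j$, so it is finite, and it is empty for $t>1$. The function
\[
\Sigma(t)=\sum_Q\log_+^2\frac{w(Q)}t=2\int_t^\infty\log(y/t)\,\#\cF(y)\,\frac{dy}{y}
\]
is continuous, is strictly decreasing where it is positive, and tends to infinity as $t\to0$. Hence $\lambda_N$ is well defined.

If $\mu(Q)>0$, then $U\cap2B_Q$ contains a ball of radius $\kappa r_Q$. By \eqref{eq:thickball}, the measure $\nu=\nu_N^*$ satisfies $N\nu_\gamma(B_Q)\ge c\log_+^2(w(Q)/\lambda_N)$, with $\gamma$ and $c$ depending only on $\kappa$, $d$ and $\tau$. The function $y\exp(-c\log_+^2(y)/p)$ is bounded on $[0,\infty)$, so \eqref{eq:cubes} gives $e_p(N,\nu^*_N)\le C\lambda_N$.

\underline{Step 2:} Let $J(t)$ be the largest number of cubes in $\cF(t)$ whose balls $2B_Q$ are pairwise disjoint. We show that, for some $c_1>0$,
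\begin{equation}\label{eq:pack}
J(t)\ge2n+1\quad\Longrightarrow\quad e^*(n)\ge c_1t .
\end{equation}
The argument is that of Bakhvalov \cite{bakh}. Take $2n+1$ such cubes $Q_i$ and independent uniform signs $\omega_i$, and let
\[
f=c\,(2n+1)^{-1/2}\sum_i\omega_i\,\phi_{B_{Q_i}} .
\]
By \eqref{eq:disj}, $\|f\|\le1$ if $c$ is small. An algorithm using $n$ values visits at most $n$ of the balls $2B_{Q_i}$. Conditionally on its internal randomness and on the values it has seen, the signs of the unvisited balls are still uniform. Each of these balls contributes at least $c^2c_0^2t^2/(2n+1)$ to the conditional mean square error, and there are at least $n+1$ of them. This proves \eqref{eq:pack}.

\underline{Step 3:} We show that, for every integer $l\ge1$,
\begin{equation}\label{eq:rec}
\#\cF(t)\le C_l\,J(t)+A_d\,\#\cF(2^{sl}t),
\end{equation}
where $C_l$ depends only on $l$ and $d$, and $A_d$ only on $d$. Call $Q\in\cF(t)$ {\em terminal} if there is no $Q'\in\cF(t)$ with $r_{Q'}\le2^{-l}r_Q$ and $2B_{Q'}\cap2B_Q\neq\emptyset$. If the doubled balls of two terminal cubes meet, their levels differ by less than $l$. Each such ball therefore meets a bounded number of the others, and greedy selection shows that there are at most $C_lJ(t)$ terminal cubes.

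If $Q$ is not terminal, take $Q'$ as above and let $Q''$ be its ancestor at the level of $Q$. Then $w(Q'')\ge2^{sl}w(Q')\ge2^{sl}t$, and $2B_{Q''}$ meets $2B_Q$ by \eqref{eq:parent}. A given $Q''$ arises from at most $A_d$ cubes $Q$. This proves \eqref{eq:rec}.

\underline{Step 4:} Let $t_0=c_1^{-1}\max_{0\le n\le N}((n+1)/N)^\alpha e^*(n)$, which is positive by \eqref{eq:pack} with $n=0$. Let $t>t_0$. Then $e^*(N)<c_1t$, so $J(t)\le2N$. If $J(t)\ge1$, we apply \eqref{eq:pack} with $n=\lfloor(J(t)-1)/2\rfloor\le N$ and find $t\le t_0(N/(n+1))^\alpha$. Since $J(t)\le2(n+1)$, we conclude that
\[
J(t)\le2N(t_0/t)^{1/\alpha}\qquad\text{for all }t>t_0 .
\]
Choose $l$ with $A_d2^{-sl/\alpha}\le1/2$. The quantity $\Gamma=\sup_{t>t_0}(t/t_0)^{1/\alpha}\#\cF(t)$ is finite by Step 1, and \eqref{eq:rec} gives $\Gamma\le2C_lN+\Gamma/2$. Hence $\Gamma\le4C_lN$, and
\[
\Sigma(t)\le8\alpha^2C_l\,N\,(t_0/t)^{1/\alpha}\qquad\text{for all }t>t_0 .
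\]
The right-hand side is less than $N$ for $t=Ct_0$ with $C$ large. Therefore $\lambda_N\le Ct_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hell}]
If $\|\Phi-\Phi_*\|_{H_k(U)}\le1$, then $\mu^\Phi\le C\mu$. Also, $\sup_U|\Phi-m_N^\Phi|\le C(1+\|\Phi_*\|_{H_k(U)})$ for every design. The upper bound follows from Proposition \ref{prop:hell} and Theorem \ref{thm:main}(iii).

Since $\mu$ has no atoms, there is $r_0\in(0,1]$ such that $\mu(2B)\le1/2$ whenever $r_B\le r_0$. By the covering argument in Step 3 of the proof of Theorem \ref{thm:main}, restricting the supremum in $\Psi$ to these balls changes it by at most a constant factor. For such a ball, $\phi_B$ equals $c_0r_B^s$ on $B$ and vanishes outside $2B$, so $\mathrm{Var}_\mu(\phi_B)\ge c_0^2w(B)^2/2$. Proposition \ref{prop:hell} gives $\dhh(\mu^{\Phi_*},\mu^{\Phi_*+\phi_B})\ge cw(B)$. With probability at least $(1-\nu(2B))^N$, the functions $\Phi_*$ and $\Phi_*+\phi_B$ have the same predictive mean. The triangle inequality then gives the lower bound.
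\end{proof}

\subsection*{Calculations for Section \ref{sec:ex}}

\begin{proof}[Proof for Example \ref{ex:gauss}]
The measure $\nu$ is thick by Proposition \ref{prop:thick}, so it suffices to find the order of $\Psi(t)$ for large $t$. Let $B\in\cB$ have radius $r$, and let $y$ be the point of its closure nearest to the origin. Since $\pi$ is a multiple of $\rho^{\sigma^2}$, we have $\mu(B)\le Cr^d\rho(y)^{\sigma^2}$. Furthermore,
\[
\nu(2B)\ge\nu(B(y,r))\ge c\,r^d\rho(y)\,e^{r|y|/(8\sigma^2)}=:cL/t .
\]
This is clear for $|y|<2$. For $|y|\ge2$ it holds because $|u|^2\le|y|^2-r|y|/4$ on the ball of radius $r/4$ centred at $y-ry/(2|y|)$. Hence
\[
\Theta:=w(B)^2(1-\nu(2B))^{2t}\le C\,r^{2\tau}\rho(y)^{\sigma^2}e^{-cL}.
\]
If $\sigma^2\ge2\tau/d$, then $\Theta\le C(L/t)^{2\tau/d}e^{-cL}\le Ct^{-2\tau/d}$. This order is attained by $B=B(0,t^{-1/d})$.

Otherwise let $b=2\tau-d\sigma^2>0$, so that
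\[
\Theta\le C\,t^{-\sigma^2}\,r^be^{-r|y|/8}\,L^{\sigma^2}e^{-cL}.
\]
If $\rho(y)\le t^{-1/2}$, then $|y|^2\ge c\log t$, and $r^be^{-r|y|/8}\le C|y|^{-b}$. If $\rho(y)>t^{-1/2}$, then $r^d\le Lt^{-1/2}$, and $\Theta\le Ct^{-\sigma^2-b/(2d)}$. In both cases $\Theta\le Ct^{-\sigma^2}(\log t)^{-b/2}$.

For the matching lower bound, choose $x$ with $t\rho(x)=|x|^d$ and let $B=B(x,1/|x|)$. Then $|x|^2\asymp\log t$, and both densities vary by at most a constant factor on $2B$. So $\nu(2B)\asymp1/t$ and $w(B)^2\asymp t^{-\sigma^2}|x|^{-b}$.
\end{proof}

\begin{proof}[Proof for Example \ref{ex:ridge}]
Let $M(r)=r^{-d_0}\max\{1,\epsilon/r\}^{d-d_0}$. Then $M(h)=N$, and $M(r)/N$ lies between $(h/r)^{d_0}$ and $(h/r)^d$. We use two facts, both obtained coordinate by coordinate from the product form of $\mu$. At least $cM(r)$ dyadic cubes of diameter $r$ have mass at least $c/M(r)$, and
\[
\sum_{r_Q=r}\mu(Q)^\vartheta\le C_\vartheta M(r)^{1-\vartheta}\qquad\text{for }0<\vartheta\le1 .
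\]
A fixed proportion of the cubes in the first fact have disjoint balls $2B_Q$. Taking a dyadic $r$ comparable to a sufficiently small multiple of $h$, we obtain $e^*(N)\ge cN^{-1/2}h^s$ from \eqref{eq:pack}.

Now let $t=\Lambda N^{-1/2}h^s$. Since $\log_+^2y\le C_\vartheta y^{2\vartheta}$, the cubes of diameter $r$ contribute at most
\[
C_\vartheta\,\Lambda^{-2\vartheta}N\,(r/h)^{2s\vartheta}\,(M(r)/N)^{1-\vartheta}
\]
to $\Sigma(t)$. For $r<h$ take $\vartheta=1$. For $r\ge h$ take $\vartheta$ with $2s\vartheta<d_0(1-\vartheta)$. Both sums over dyadic $r$ are then dominated by geometric series, and $\Sigma(t)\le N$ for a large constant $\Lambda$. Theorem \ref{thm:opt} gives
\[
e^*(N)\le e_2(N,\nu_N^*)\le C\lambda_N\le CN^{-1/2}h^s .
\]
The claim on designs with bounded density follows from Theorem \ref{thm:main}(i), applied to a ball of radius $r=cN^{-1/d}$ centred on $[0,1]^{d_0}\times\{0\}$. Such a ball has $\nu(2B)\le1/(2N)$ for small $c$, and $\mu(B)\ge c'r^d\max\{r,\epsilon\}^{-(d-d_0)}$.
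\end{proof}

\end{document}
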